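# Which Pairs of Curves Are Principal Curves of One Density?

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Principal curves, principal surfaces, self-consistency, inverse problem, common normals.

## Abstract

Duchamp and Stuetzle showed that admissible principal curves of a planar density cross. We ask for the converse: which pairs of curves are principal curves of one density? Consider two distinct smooth curves with no common endpoint that are admissible for a compact region, so that the normal segments of each curve fill the region without overlap. We show that they are principal curves of a common smooth density, positive in the interior and along common normals, if and only if one explicit inequality holds on every common normal. There is no global obstruction and no restriction on the angle of crossing. A criterion of the same kind holds in every dimension for closed admissible hypersurfaces that are nowhere tangent or orthogonal. Under this angle condition we also treat boundaries of smooth convex bodies without assuming admissibility. We determine exactly when two of them are principal for a continuous, rapidly decreasing density that is positive on the whole space.

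## 1 Introduction

It is easy to say which pairs of lines can be principal components of one distribution. The lines must meet, and they must be orthogonal unless their variances agree. Gaussian densities show that nothing more is required. In this paper we look for the corresponding statement about principal curves.

**Definition of principal curves:** Let $\mathbf X$ be a random vector in $\mathbf R^n$ with density $p$, and let $\Gamma$ be a curve or hypersurface. Write $\pi(x)$ for the point of $\Gamma$ nearest to $x$, which is unique for almost every $x$.

**Definition 1** (Hastie and Stuetzle (1989)). *$\Gamma$ is self-consistent, or principal for $p$, if $E(\mathbf X\mid\pi(\mathbf X))=\pi(\mathbf X)$ almost surely.*

**Earlier work:** Duchamp and Stuetzle (1994) singled out the admissible principal curves in the plane and characterized them by a differential equation. They found that one density can have many such curves. They also proved, under mild conditions at the endpoints, that any two of them cross, and they compared this fact to the orthogonality of principal components. Beinert et al (2021) extended the differential equation to curves in $\mathbf R^n$. Another line of work replaces self-consistency by minimization under a length constraint (Kégl et al (2000), Delattre and Fischer (2020)).

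All of these papers start from the density. We know of no earlier criterion for two given curves to share one. The question resembles the compatibility problem for conditionally specified distributions (Arnold et al (2001)). There one conditions on two fixed families of coordinate lines, which are everywhere transverse. Here one conditions on normal lines, and the two families can have members in common. These common normals turn out to decide the question.

**Summary of results:**

1. Two distinct admissible plane curves with no common endpoint are principal for one smooth positive density if and only if inequality (3) holds on each common normal (Theorem 1). The inequality involves only the ends of the normal, its two feet, and the two centers of curvature.
2. For such a pair, crossings and common normals alternate. Crossing alone is not sufficient, and neither is alternation.
3. For closed admissible hypersurfaces of $\mathbf R^n$ that are nowhere tangent or orthogonal, the question is again settled one common normal at a time (Theorem 2). The set of common normals may be infinite or degenerate.
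4. Under the same angle condition, admissibility can be dropped if we use continuous, positive, rapidly decreasing densities on $\mathbf R^n$. We obtain a necessary condition and a sufficient condition for arbitrary closed hypersurfaces, and an exact criterion for convex ones (Theorem 3).

The necessary conditions refine the argument of Duchamp and Stuetzle, who compare curvatures along a common normal. The main work is the construction of the density.

**Notation and conventions:** Smooth means $C^\infty$. Throughout, $\Gamma$ is a compact, connected, smoothly embedded hypersurface of $\mathbf R^n$, $n\ge2$. It is either closed (without boundary) or, when $n=2$, an arc. Its unit normal is $\mathbf N$ and its principal curvatures are $\kappa_j$. The Jacobian of the normal map $(z,v)\mapsto z+v\mathbf N(z)$ is $J=\prod_j(1-v\kappa_j)$. For curves, $\mathbf T$ is the unit tangent.

From Section 2.2 on, subscripts $1,2$ refer to two hypersurfaces $\Gamma_1,\Gamma_2$, and every statement also holds with the subscripts exchanged. We say that they *meet obliquely* if $0<|\langle\mathbf N_1,\mathbf N_2\rangle|<1$ at each common point. The $C^k$ norm is written $\|\cdot\|_k$.

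## 2 Self-consistency on a Common Normal

### 2.1 Admissibility

We use the definition of Duchamp and Stuetzle, extended to hypersurfaces. We add the requirement that an arc does not end in a corner of the region.

**Definition 2.** *$\Gamma$ is admissible for a compact region $\Omega$ if there are continuous functions $v_\pm$ on $\Gamma$, smooth away from the endpoints, such that:*

1. *$v_-<0<v_+$, except that both functions may vanish at an endpoint;*
2. *the normal map is a diffeomorphism of $\{(z,v):v_-(z)\le v\le v_+(z)\}$ onto $\Omega$, so that $J>0$ there;*
3. *for these $(z,v)$, the unique point of $\Gamma$ nearest to $z+v\mathbf N(z)$ is $z$.*

The projection $\pi$ and the signed distance $g(z+v\mathbf N)=v$ are then smooth on $\Omega$. We regard $J$ and $\mathbf N$ as functions on $\Omega$, so that $\nabla g=\mathbf N$. The set $\pi^{-1}(z)\cap\Omega$ is the *fiber* over $z$. By (2), it is a connected component of the intersection of $\Omega$ with the normal line. The interior of $\Omega$ is the union of the open fibers over points other than endpoints.

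For a function $q$ on $\Omega$, define its *moment* by

$$Mq(z)=\int_{v_-(z)}^{v_+(z)}v\,q(z+v\mathbf N)\,J\,dv .$$

For measurable $A\subset\Gamma$ we have $E[(\mathbf X-\pi(\mathbf X))1_A(\pi(\mathbf X))]=\int_A(Mp)\,\mathbf N$. Hence $\Gamma$ is principal for a continuous density $p$ if and only if $Mp=0$.

### 2.2 Common Normals

Let $\Gamma_1,\Gamma_2$ be admissible for $\Omega$ and have no common endpoint. A *common normal* is a segment that is a fiber of both. Its *feet* are the points $z_i\in\Gamma_i$ over which it lies. A point of $\Omega$ lies on a common normal exactly when $\mathbf N_1=\pm\mathbf N_2$ there.

A common normal can lie in $\partial\Omega$, as the short sides of a rectangle do. Let $U$ be the interior of $\Omega$, together with the relative interiors of any such segments.

**Definition 3.** *$\Gamma_1$ and $\Gamma_2$ are compatible if both are principal for a probability density that is supported on $\Omega$, smooth on $\Omega$, and positive on $U$.*

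Consider a common normal with distinct feet. Parameterize it by arc length $t\in[\alpha,\beta]$, with the feet at $t_1<t_2$, and put

$$Q_i(t)=(t-t_i)J_i(t),\qquad r(t)=Q_2(t)/Q_1(t).$$

Self-consistency at the two feet says that

$$\int_\alpha^\beta Q_1\,p\,dt=\int_\alpha^\beta Q_2\,p\,dt=0. \tag{1}$$

The relevant geometric condition is

$$r(u)<r(u')\quad\text{for some } u\in(\alpha,t_1) \text{ and } u'\in(t_2,\beta). \tag{2}$$

In the plane it has a more explicit form. Let $A,B$ be the ends of the common normal, and let $c_i$ be the center of curvature of $\Gamma_i$ at $z_i$. Put $\rho(x)=\|x-A\|/\|x-B\|$, with $\rho(\infty)=1$. The explicit form is

$$\big(\rho(z_1)-\rho(z_2)\big)\,\big(\rho(z_1)\rho(c_1)-\rho(z_2)\rho(c_2)\big)<0 . \tag{3}$$

Note that (3) forces the feet to be distinct.

**Lemma 1.** *On a common normal with distinct feet the following hold.*

*(a) If (1) holds for a continuous $p$ that is positive on $(\alpha,\beta)$, then (2) holds.*

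*(b) If (2) holds, there are $m,m'>0$ with $mQ_1(u)+m'Q_1(u')<0<mQ_2(u)+m'Q_2(u')$.*

*(c) If $n=2$, then (2) is equivalent to (3), and it implies $(J_2/J_1)'>0$.*

*Proof.* The function $r$ is positive outside $[t_1,t_2]$.

(a) If (2) fails, there is a $\lambda>0$ with $r\ge\lambda$ on $(\alpha,t_1)$ and $r\le\lambda$ on $(t_2,\beta)$. Then $\lambda Q_1-Q_2$ is nonnegative on both intervals and positive on $(t_1,t_2)$. This contradicts (1).

(b) Take $m=1/|Q_1(u)|$ and $m'=\theta/Q_1(u')$, where $r(u)/r(u')<\theta<1$.

(c) Write $r=\frac{t-t_2}{t-t_1}\cdot\frac{J_2}{J_1}$. The first factor exceeds $1$ at $u$ and is less than $1$ at $u'$. So (2) forces $J_2/J_1$ to be larger at $u'$ than at $u$. Being a ratio of positive affine functions, it then has positive derivative throughout. Both factors now increase on each of the two intervals, and so $r(\alpha)<r(\beta)$. Conversely, $r(\alpha)<r(\beta)$ implies (2) by continuity.

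Inequality (3) is unchanged when $A$ and $B$ are exchanged, so place $A$ at $\alpha$. Then $\rho(z_1)<\rho(z_2)$ and $|Q_i(\alpha)|/Q_i(\beta)=\rho(z_i)\rho(c_i)$. Thus $r(\alpha)<r(\beta)$ is the same as (3). ■

## 3 Compatible Pairs

**Theorem 1.** *Let $\Gamma_1\ne\Gamma_2$ be plane curves, admissible for $\Omega$ and without a common endpoint. They are compatible if and only if (3) holds on every common normal.*

**Theorem 2.** *Let $\Gamma_1,\Gamma_2$ be closed hypersurfaces of $\mathbf R^n$ that are admissible for $\Omega$ and meet obliquely. They are compatible if and only if (2) holds on every common normal.*

For closed curves and hypersurfaces, the density can be taken positive on all of $\Omega$. This statement and the sufficiency of the conditions are proved in Section 4.

*Proof of necessity.* By Lemma 1 we need only show that the feet of a common normal are distinct, that is, that $\Gamma_1$ and $\Gamma_2$ are nowhere tangent. In Theorem 2 this is assumed.

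In the plane, Theorem 1 of Duchamp and Stuetzle (1994) states that an admissible principal curve solves the system

$$x'=(\cos\theta,\sin\theta),\qquad \theta'=\mu_1(x,\theta)/\mu_2(x,\theta).$$

Here $\mu_k=\int v^kp(x+v\mathbf N)\,dv$, the integral being taken over the chord of $\Omega$ through $x$ normal to the direction $\theta$. The right side is smooth near each interior point of the curve and its tangent direction, because the fiber there meets $\partial\Omega$ transversally and $\mu_2>0$.

A common point of the two curves is not an endpoint of either, since it would then lie in $\partial\Omega$ and be an endpoint of both. By uniqueness of solutions, the set of points of tangency is open in both curves. It is also closed. Since $\Gamma_1\neq\Gamma_2$, it is empty. ■

**Corollary 1.** *If the curves of Theorem 1 are compatible, they have finitely many crossings and finitely many common normals. The crossings are transversal, and along either curve they alternate with the feet of the common normals.*

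*Proof.* Let $\phi$ be the restriction of $g_2$ to $\Gamma_1$. Its zeros are the crossings. Its derivative $\langle\mathbf N_2,\mathbf T_1\rangle$ vanishes exactly at the feet. At a foot, orient both normals in the direction of increasing $t$, and let $\kappa_i$ be the curvature of $\Gamma_i$. Then $\phi=t_1-t_2<0$ and

$$\phi''=\kappa_1-\kappa_2/J_2(t_1)=(\log (J_2/J_1))'(t_1)>0 .$$

So every critical point of $\phi$ is a nondegenerate local maximum of $|\phi|$. The assertions follow. ■

**Example 1 (The Rectangle).** Let $\Omega=[0,L]\times[-1,1]$ and let $\Gamma_1$ be its horizontal axis. Let $\Gamma_2$ be an admissible graph $y=f(x)$ with $f(0)f(L)\ne0$. The common normals lie over the critical points of $f$. The inequality $r(\alpha)<r(\beta)$ shows that the curves are compatible if and only if

$$f\,\big(f+(1+f^2)f''\big)<0\quad\text{wherever } f'=0 .$$

Nothing is required of $f$ between its critical points. If $\omega L/\pi$ is a positive integer and $\epsilon\neq0$ is small, the curve $y=\epsilon\cos\omega x$ is admissible. It is compatible with the axis exactly when $(1+\epsilon^2)\omega^2>1$, although crossings and common normals alternate for every such $\omega$.

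**Example 2 (The Disc).** Two admissible arcs that are $C^1$-close to distinct diameters of a disc have no common normal. They are therefore compatible, whatever their angle of crossing.

**Example 3 (Three Curves).** Let $\Omega$ be a smooth convex region of constant width, other than a disc. Every chord normal to $\partial\Omega$ is admissible, and any two such chords are compatible. Some three of them have no common point. These three are not principal for one density, because a principal segment contains the mean $E\mathbf X=E\pi(\mathbf X)$.

## 4 Construction of the Density

Assume the hypotheses of Theorem 1 or Theorem 2, and that every common normal has distinct feet and satisfies (2).

Mass added to correct the moment on one curve disturbs the moment on the other. The plan is to pass the error back and forth until it reaches a place where it can be absorbed. The error follows alternating projections between the curves. We will see that it is absorbed at crossings, and that (2) prevents it from being trapped on a common normal.

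### 4.1 Free Points

Let $\Sigma$ be the disjoint union of $\Gamma_1\cap U$ and $\Gamma_2\cap U$. The two moments combine into one linear map

$$M=(M_1,M_2):C_c^\infty(U)\to C_c^\infty(\Sigma).$$

On functions with a fixed compact support, it is bounded in every $C^k$ norm. If $U$ contains a boundary segment, all neighborhoods are relative and functions are smooth up to the segment. The segment is a fiber of both curves, so it needs no separate treatment.

Define $P$ on $\Gamma_1\sqcup\Gamma_2$ by $P=\pi_2$ on $\Gamma_1$ and $P=\pi_1$ on $\Gamma_2$. The compact set $Z=\{z:PPz=z\}$ consists of the crossing points and the feet of common normals. It is therefore contained in $\Sigma$. Fix a compact neighborhood $W$ of $Z$ in $\Sigma$.

**Definition 4.** *A set $\mathcal H\subset C_c^\infty(\Sigma)$ is attainable if, for all small $\epsilon>0$, there are maps $R_\epsilon:\mathcal H\to C_c^\infty(U)$, not necessarily linear, such that:*

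1. *the functions $R_\epsilon h$ are nonnegative and are all supported in one compact subset of $U$;*
2. *$h-MR_\epsilon h$ is supported in $W$;*
3. *for every $k$, $\ \|R_\epsilon h\|_k\le C_{k,\epsilon}\|h\|_k$ and $\|h-MR_\epsilon h\|_k\le C_k\,\epsilon\,\|h\|_k$.*

**Remark 1.** Let $\mathcal H_1,\dots,\mathcal H_m$ be attainable. Suppose that each $h\in\mathcal H$ can be written as $h=Mq+h_1+\dots+h_m$, where $h_j\in\mathcal H_j$ and $q\ge0$ is supported in a fixed compact set. Suppose also that the $C^k$ norms of $q$ and the $h_j$ are at most $C_k\|h\|_k$. Then $\mathcal H$ is attainable: take $R_\epsilon h=q+\sum_j R_\epsilon h_j$.

A point $z\in\Sigma$ divides its open fiber into a positive and a negative *half-normal*, according to the sign of $g_i$.

**Definition 5.** *The half-normal of sign $\sigma$ at $z$ is free if the functions $h$ with $\sigma h\ge0$ and support in some fixed neighborhood of $z$ form an attainable set. The point $z$ is free if both of its half-normals are free.*

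Both conditions are open in $z$, and neither depends on the orientation. A partition of unity shows that if the half-normals of sign $\sigma$ are free over a compact set, then the functions of sign $\sigma$ supported in that set are attainable. Over a compact set of free points the sign restriction can be dropped. To see this, write $h=(h+\|h\|_0\psi)-\|h\|_0\psi$, where $\psi\geq 0$ is a cutoff that equals $1$ on the set and is supported on free points.

The next lemma removes the error term by the usual diagonal iteration.

**Lemma 2.** *If every point of $\Sigma$ is free, then every $h\in C_c^\infty(\Sigma)$ equals $Mq$ for some nonnegative $q\in C_c^\infty(U)$.*

*Proof.* The set $\mathcal H$ of functions supported in $W\cup\operatorname{supp}h$ is attainable. Choose $\epsilon_j$ so that $C_k\epsilon_j\le\frac12$ for $k\le j$. The map $E_j=I-MR_{\epsilon_j}$ sends $\mathcal H$ to itself and at least halves $\|\cdot\|_k$ for $k\le j$. Starting from $h_0=h$, put

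$$h_{j+1}=E_j^{\,n_j}h_j,\qquad q_j=\sum_{m=0}^{n_j-1}R_{\epsilon_j}E_j^{\,m}h_j\ \ge0 .$$

Then $Mq_j=h_j-h_{j+1}$. Whatever the value of $n_{j+1}$,

$$\|q_{j+1}\|_j\le2C_{j,\epsilon_{j+1}}\|h_{j+1}\|_j .$$

Choose the $n_j$ successively, so large that this bound and $\|h_{j+1}\|_j$ are both at most $2^{-j}$. Then $q=\sum q_j$ converges in every $C^k$, has compact support in $U$, and satisfies $Mq=h$. ■

### 4.2 Two Ways to Free a Half-normal

Mass placed on $\Gamma_2$ has no moment about $\Gamma_2$. This gives the first rule.

**Lemma 3.** *A half-normal of $\Gamma_1$ is free if it meets $\Gamma_2$ transversally at a point $y$ interior to $W$.*

*Proof.* Near $y$, the pair $(\pi_1,g_2)$ is a coordinate system. Take a small coordinate box on which $g_1\neq0$ and which $\pi_2$ maps into $W$. Let $\varphi_\epsilon\ge0$ be a smooth function of integral $1$ supported in $[-\epsilon,\epsilon]$. For $h$ supported near $\pi_1(y)$ and having the sign of $g_1(y)$, put

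$$R_\epsilon h=\frac{(h\circ\pi_1)\,\varphi_\epsilon(g_2)\,|\langle\mathbf N_1,\mathbf N_2\rangle|}{g_1J_1}$$

in the box, and $R_\epsilon h=0$ elsewhere. Along a fiber of $\Gamma_1$ the derivative of $g_2$ is $\langle\mathbf N_1,\mathbf N_2\rangle$. Hence $M_1R_\epsilon h=h$. The other moment has the form

$$M_2R_\epsilon h(z)=\int v\,\varphi_\epsilon(v)\,G(z,v)\,dv ,$$

where $G$ is independent of $\epsilon$ and $\|G\|_k\le C_k\|h\|_k$. Its $C^k$ norm is therefore at most $C_k\epsilon\|h\|_k$. ■

The second rule passes an error from one hypersurface to the other.

**Lemma 4.** *Let $x\in U\setminus\Gamma_1$. The half-normal of $\Gamma_1$ through $x$ is free in each of the following cases:*

*(a) $\pi_2(x)$ is free;*

*(b) $x\notin\Gamma_2$, and the half-normal at $\pi_2(x)$ pointing away from $x$ is free.*

*In particular, if $z\in\Sigma$ and $Pz$ is free, then $z$ is free.*

*Proof.* Let $\zeta\ge0$ be a bump function that has small support and is positive at $x$. Near $\pi_1(x)$, the moment $M_1\zeta$ is nonzero and has the sign of $g_1(x)$. For $h$ of that sign supported near $\pi_1(x)$, the function

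$$q=\zeta\cdot(h/M_1\zeta)\circ\pi_1$$

is nonnegative and satisfies $M_1q=h$. The remainder $h-Mq=-M_2q$ is supported near $\pi_2(x)$. In case (b) it has the sign of $-g_2(x)$. Now apply Remark 1.

For the last assertion, apply (a) at points $x$ close to $z$ on each of its half-normals. ■

### 4.3 Crossing Points Are Free

**Lemma 5.** *A point $z$ where the hypersurfaces cross obliquely is free on both of them.*

*Proof.* Choose a half-normal of $\Gamma_1$ at $z$ and orient $\mathbf N_1$ along it. Orient $\mathbf N_2$ so that $c=\langle\mathbf N_1,\mathbf N_2\rangle\in(0,1)$ at $z$. For small $t>0$, put $x=z+t\mathbf N_1$ and $y=\pi_2(x)$. Then

$$g_2(x)=ct+O(t^2)>0,\qquad g_1(y)=(1-c^2)t+O(t^2)>0 .$$

Along the negative half-normal of $\Gamma_2$ at $y$, the function $g_1$ initially decreases at a rate close to $c$. This half-normal therefore meets $\Gamma_1$ transversally within distance $O(t)$ of $z$, and it is free by Lemma 3. It points away from $x$, so Lemma 4(b) applies. ■

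Orthogonal crossings, familiar from the linear theory, need a different argument. It is given in Appendix A.

**Lemma 6.** *Suppose that $n=2$ and that the curves cross orthogonally at $z$. If both curves are line segments, they are compatible. Otherwise $z$ is free on both curves.*

### 4.4 All Points Are Free

**Proposition 1.** *If every crossing point is free, then every point of $\Sigma$ is free.*

*Proof.* Suppose that the set $K$ of points that are not free is nonempty. It is closed in $\Sigma$.

*Step 1. Locating a common normal.* By Lemma 4, $P(K)\subset K$. The closure $\overline K$ of $K$ in $\Gamma_1\sqcup\Gamma_2$ is therefore also invariant under $P$. Let $d(z)=\|z-Pz\|$, let $\delta$ be the minimum of $d$ on $\overline K$, and let $F$ be the subset of $\overline K$ where it is attained.

We always have $d(Pz)\le d(z)$, with equality only if $PPz=z$. Hence $P(F)=F$ and $F\subset Z\subset\Sigma$. It follows that $F\subset K$. Crossing points are free, so $\delta>0$ and $F$ consists of pairs of feet of common normals.

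For $z\in F\cap\Gamma_1$, each of $\mathbf N_1(z)$ and $\mathbf N_2(Pz)$ equals $\pm(Pz-z)/\delta$, and the signs are locally constant. Choose the orientations so that both signs are positive for some $z$. Let $F_1$ be the set of all such $z$, and let $F_2=P(F_1)$. These sets are open and closed in $F$. Put

$$w=g_1-g_2,\qquad \sigma=+1\text{ on }\Gamma_1,\qquad\sigma=-1\text{ on }\Gamma_2 .$$

Choose a compact neighborhood $V=V_1\sqcup V_2$ of $F_1\sqcup F_2$ in $\Sigma$, so small that:

- $V$ contains no other points of $F$;
- $w=d$ on $V$;
- the half-normal of sign $\sigma$ is free at every point of $V$.

The last property can be arranged by Lemma 3, since for $z\in F_1\sqcup F_2$ that half-normal meets the other hypersurface orthogonally at $Pz$.

*Step 2. A mass with moments of the opposite sign.* We construct a nonnegative $q_0\in C_c^\infty(U)$, supported in $\pi_1^{-1}(V_1)\cap\pi_2^{-1}(V_2)$, such that

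$$\sigma Mq_0<0\quad\text{on }F_1\sqcup F_2 . \tag{4}$$

Fix $z\in F_1$. By Lemma 1(b), a sum $\zeta$ of two small bumps centered on the common normal satisfies $M_1\zeta(z')<0<M_2\zeta(Pz')$ at $z'=z$. These inequalities persist for $z'$ in a neighborhood of $z$. Let $\xi\ge0$ be a smooth function supported in this neighborhood and positive at $z$.

For any $z'\in F_1$, the function $\xi\circ\pi_1$ is constant on the common normal through $z'$. Replacing $\zeta$ by $(\xi\circ\pi_1)\zeta$ thus multiplies the moments at both $z'$ and $Pz'$ by $\xi(z')$. By compactness, a finite sum of such products satisfies (4).

*Step 3. Controlling the sign on the rest of $K$.* Let $O$ be the open set $\{\sigma Mq_0<0\}$. On the compact set $(K\cap V)\setminus O$ we have $w\ge\delta+2\eta$ for some $\eta>0$. Let $\chi\ge0$ be smooth and nonincreasing, positive at $\delta$, and zero on $[\delta+\eta,\infty)$. Put $q=\chi(w)\,q_0$.

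The derivative of $w$ along a fiber of $\Gamma_1$ is $1-\langle\mathbf N_1,\mathbf N_2\rangle\ge0$. Along a fiber of $\Gamma_2$ it is $\langle\mathbf N_1,\mathbf N_2\rangle-1\le0$. So on the fiber over any $z\in\Sigma$,

$$\sigma\,v\,\chi\big(w(z+v\mathbf N)\big)\le\sigma\,v\,\chi\big(w(z)\big).$$

Integrating against $q_0J\,dv$ gives

$$\sigma Mq\le\chi(w)\,\sigma Mq_0\quad\text{on }\Sigma . \tag{5}$$

Hence $\sigma Mq<0$ on $F_1\sqcup F_2$. Moreover, $\sigma Mq\le0$ on the open set $O'=O\cup\{w>\delta+\eta\}$, which contains $K\cap V$. Outside $V$, $Mq$ vanishes.

*Step 4. The contradiction.* Take $z_0\in F_1$. There are a neighborhood of $z_0$ in $V$ and a constant $\lambda>0$ such that $\lambda Mq\le-1$ on that neighborhood. For any $h$ supported there, put

$$h'=h-\lambda\|h\|_0\,Mq .$$

Then $h'$ is supported in $V$, and $\sigma h'\ge0$ on $O'$. Choose a cutoff $\psi\ge0$ that is supported in $O'$ and equals $1$ near $K\cap V$. We have

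$$h=M(\lambda\|h\|_0\,q)+\psi h'+(1-\psi)h' .$$

The second term has sign $\sigma$ and is supported in $V$. The third is supported in a fixed compact set of free points. Both belong to attainable sets, so $z_0$ is free by Remark 1. But $z_0\in K$. ■

*Proof of sufficiency in Theorems 1 and 2.* Two orthogonally crossing line segments are compatible by Lemma 6. In all other cases, Lemmas 5 and 6 and Proposition 1 show that every point is free.

Choose nonnegative functions $\zeta_j\in C_c^\infty(U)$ such that the sets $\{\zeta_j>0\}$ cover $U$. Lemma 2 gives $q_j\ge0$ with $M(\zeta_j+q_j)=0$. If $a_j>0$ tends to zero fast enough, then $p=\sum a_j(\zeta_j+q_j)$ is smooth on $\Omega$, is positive on $U$, and satisfies $Mp=0$. It remains only to normalize $p$.

When the $\Gamma_i$ are closed, the moment of the constant function $1$ belongs to $C_c^\infty(\Sigma)$. We may then use $p=1+q$, where $q\geq 0$ and $Mq=-M1$. ■

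## 5 Densities of Full Support

We now drop admissibility. Let $\Gamma_1,\Gamma_2$ be closed hypersurfaces. Call them *compatible on $\mathbf R^n$* if both are principal for a continuous, everywhere positive density that is $O(\|x\|^{-m})$ for every $m$.

The *open fiber* over $z\in\Gamma_i$ is now the interior of the interval of points on the normal line that have $z$ as a nearest point. It may be unbounded. Distinct points $z_i\in\Gamma_i$ form a *facing pair* if each is a nearest point of its hypersurface to the other.

Parameterize the line through a facing pair so that $t_1<t_2$, and let $(\alpha_i,\beta_i)$ be the two open fibers. Condition (2) is read on their intersection, with $\alpha=\max\alpha_i$ and $\beta=\min\beta_i$. Because the two fibers can differ, there is also a weaker condition:

$$\text{(2) holds,}\quad\text{or}\quad\alpha_1<\alpha_2,\quad\text{or}\quad\beta_1<\beta_2 . \tag{6}$$

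**Theorem 3.** *Let $\Gamma_1,\Gamma_2$ be closed hypersurfaces of $\mathbf R^n$ that meet obliquely.*

*(a) If they are compatible on $\mathbf R^n$, every facing pair satisfies (6).*

*(b) If every facing pair satisfies (2), they are compatible on $\mathbf R^n$.*

*(c) If both bound convex bodies, they are compatible on $\mathbf R^n$ if and only if every facing pair satisfies (6).*

The proof is in Appendix B.

**Example 4 (Two Spheres).** Any two intersecting spheres that meet obliquely are compatible on $\mathbf R^n$. A facing pair lies on the line of centers. The two balls cut this line in overlapping intervals, neither containing the other, and each fiber is a half-line starting at a center.

If the outward normals at $z_1,z_2$ agree, the centers are in the same order as $t_1,t_2$, and (6) holds. If they disagree, they point away from each other because the intervals overlap. Then $\alpha_1=-\infty<\alpha_2$, and (6) holds again.

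## 6 Conclusions and Open Problems

For admissible plane curves with no common endpoint, inequality (3) is the entire relation between two principal curves. Self-consistency of both curves is a coupled system of integral equations. Nevertheless, it has a positive solution as soon as it has one on each common normal separately.

Example 3 shows that pairwise conditions do not suffice for three curves. We do not know a criterion for triples, nor whether there is a number $k$ such that a finite family shares a density whenever every $k$ of its members do.

Our theorems leave open tangential and orthogonal contact for $n\ge3$, and the gap between (2) and (6) for nonconvex hypersurfaces. The construction also gives little control over the shape of the density. It would be interesting to know which pairs remain possible for uniform or log-concave densities.

## A Proof of Lemma 6

### A.1 An Explicit Local Density

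Let $\gamma$ be the angle between $\mathbf N_1$ and $\mathbf N_2$, and put $D=\frac12\|\pi_1-\pi_2\|^2$. On a small closed disc about $z$, the function $D$ vanishes only at $z$. Choose a smooth $\psi\ge0$ that is positive at $0$ and has small support. Define

$$p_0=\frac{\psi(D)\,\sin^2\gamma}{J_1J_2}$$

on the disc, and $p_0=0$ elsewhere. We claim that $Mp_0=0$.

We have $\pi_2-\pi_1=g_1\mathbf N_1-g_2\mathbf N_2$. Along a fiber of $\Gamma_1$, the derivative of $\pi_2$ is $\langle\mathbf N_1,\mathbf T_2\rangle\mathbf T_2/J_2$. Therefore $\partial_vD=g_1\sin^2\gamma/J_2$, and

$$g_1\,p_0\,J_1=\partial_v\Psi(D),\qquad\text{where }\Psi(t)=-\int_t^\infty\psi .$$

Since $\Psi(D)$ vanishes near the boundary of the disc, $M_1p_0=0$. By symmetry, $M_2p_0=0$.

The arc lengths $s_i$ of $\pi_i(x)$, measured from $z$, are coordinates near $z$. Choose a square $S=\{|s_1|,|s_2|\le\eta\}$ on which $p_0>0$ and whose projections are interior to $W$. If $q$ is supported in $S$, then $q+C\|q\|_0\,p_0$ is nonnegative for a fixed constant $C$, and it has the same moments as $q$. So *masses supported in $S$ may have either sign*.

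When the point $y$ of Lemma 3 or the point $x$ of Lemma 4(a) is interior to $S$, those proofs thus show that its projection under $\pi_1$ is a free point.

### A.2 Curves That Bend Near the Crossing

Suppose that $\pi_2$ is not constant on any neighborhood of $z$ in $\Gamma_1$. Then there is a point $y\in\Gamma_1\setminus\Gamma_2$, interior to $S$, at which $\langle\mathbf N_1,\mathbf N_2\rangle\ne0$. By Lemma 3 and Section A.1, the point $\pi_2(y)$ is free, and so is an interval around it.

Every fiber of $\Gamma_1$ with $|s_1|<\eta$ contains a point off $\Gamma_1$ that is interior to $S$ and projects into this interval. By Lemma 4(a) and Section A.1, all points of $\Gamma_1$ with $|s_1|<\eta$ are free. In particular $z$ is free on $\Gamma_1$, and by Lemma 4 it is free on $\Gamma_2$. The same argument applies with the curves exchanged.

### A.3 Curves That Are Straight Near the Crossing

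In the remaining case, each curve lies near $z$ in the normal line of the other. Choose Cartesian coordinates $(x,y)$ with origin $z$, so that $\Gamma_1$ follows the $x$-axis and $\Gamma_2$ follows the $y$-axis. After shrinking $S$, we have $g_1=y$ and $g_2=x$ on $S=[-\eta,\eta]^2$.

For $h=(h_1,h_2)$ with both components supported in $[-\eta/2,\eta/2]$, put

$$\Lambda(h)=\int x\,h_1\,dx-\int y\,h_2\,dy .$$

Fix a smooth function $b$ supported in the same interval with $\int t\,b(t)\,dt=1$. If $\Lambda(h)=0$, then $h=Mq$ for

$$q=h_1(x)b(y)+b(x)h_2(y)-b(x)b(y)\int t\,h_1(t)\,dt .$$

This mass is supported in $S$, so the kernel of $\Lambda$ is attainable. By Remark 1, $z$ is free if there are two nonnegative masses whose moments are supported in $[-\eta/2,\eta/2]$ and give $\Lambda$ opposite signs.

Suppose that $\Gamma_1$ is not a line segment. Follow it from the origin to a point $(x_0,0)$ at which it leaves the axis. We may assume $x_0>0$. This point is interior to $\Omega$ and lies in the fiber of $\Gamma_2$ over the origin. Near it, therefore, $\pi_2(x,y)=(0,y)$ and $g_2=x$. If $q$ is supported near $(x_0,0)$ and $M_1q=0$, then $Mq$ has the required support and

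$$\Lambda(Mq)=-\iint xy\,q\,dx\,dy .$$

Write $\Gamma_1$ locally as $y=f(x)$. The average of $xy$ over the two points $(x,f(x))\pm v\mathbf N_1$ is

$$x f-\frac{v^2f'}{1+f'^2}. \tag{7}$$

Fix a small $v_0>0$. At the left end of any component of $\{f\neq0\}$, the function $\log|f|$ tends to $-\infty$. Hence $f'/f$ is unbounded above in every right neighborhood of $x_0$. We can thus choose $x$ so that (7) has the sign of $f$ for small $v>0$ and the opposite sign for $v=v_0$.

Approximate each of these two pairs of points by a smooth mass $\xi(s_1)\varphi(g_1)/J_1\ge0$ with $\varphi$ even. Both masses satisfy $M_1q=0$, and they give $\Lambda$ opposite signs. So $z$ is free. The same holds if $\Gamma_2$ is not a line segment.

Finally, suppose that both curves are line segments. If $(x_0,y_0)\in U$, then $(x_0,0)$, $(0,y_0)$ and the origin also lie in $U$. Choose a smooth $\xi_1\ge0$ that is supported near $\{0,x_0\}$, is positive at $x_0$, and has first moment zero. Choose $\xi_2$ in the same way for $y_0$. The product $\xi_1(x)\xi_2(y)$ is supported in $U$, is positive at $(x_0,y_0)$, and is annihilated by $M$. A countable sum of such products, weighted as at the end of Section 4, is the required density. ■

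## B Proof of Theorem 3

We use the following standard facts about a smooth closed hypersurface (see Itoh and Tanaka (2001) and Mantegazza and Mennucci (2003)). The two ends of the open fiber, as extended real numbers, depend continuously on the base point. The open fibers fill an open set of full measure, on which $\pi$ and $g$ are smooth. The signed distance $g$ is $1$-Lipschitz on $\mathbf R^n$.

Define $M_i$ by integrating over open fibers. By dominated convergence, $M_iq$ is continuous when $q$ is continuous and rapidly decreasing. Self-consistency is again equivalent to $M_ip=0$.

### B.1 Necessity

Suppose that (6) fails at a facing pair. Then $\alpha=\alpha_1$ and $\beta=\beta_2$, and (2) fails. Choose $\lambda$ as in Lemma 1(a). The function

$$\lambda Q_11_{(\alpha_1,\beta_1)}-Q_21_{(\alpha_2,\beta_2)}$$

is nonnegative on the whole line and positive on $(t_1,t_2)$. The two moments of a positive density therefore cannot both vanish. This proves (a).

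### B.2 Sufficiency of Condition (2)

We repeat Section 4 with $U=\mathbf R^n$ and $\Sigma=W=\Gamma_1\sqcup\Gamma_2$, using continuous functions and only the norm $\|\cdot\|_0$. Lemma 2 becomes a single geometric series. If every point is free, applying it to $-M(e^{-\|x\|^2})$ gives, after normalization, a density $e^{-\|x\|^2}+q$ of the required kind.

Lemmas 3 and 5 involve only points near which both projections are smooth, and they are unchanged. Lemma 4 holds for any $x$ on a half-normal of $\Gamma_1$, provided its hypothesis holds at *every* point of $\Gamma_2$ nearest to $x$. Indeed, $M_2q$ is supported in an arbitrarily small neighborhood of that compact set, and in case (b) it has the sign of $g_2(x)$. Consequently each $z\in K$ has a nearest point on the other hypersurface that also belongs to $K$.

Suppose that $K$ is nonempty. Let $d(z)$ be the distance from $z$ to the other hypersurface, and define $\delta$ and $F$ as before. Lemma 5 gives $\delta>0$. By the preceding paragraph, every point of $F$ belongs to a facing pair contained in $F$.

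Assume that all facing pairs contained in $F$ satisfy (2). Each point of such a pair then lies in the open fiber of the other. So $P$ is single-valued and smooth near $F$, and Step 1 of Proposition 1 applies.

In Step 2, the two bumps are centered at points that lie in both open fibers. If their supports are small, continuity of the ends of the fibers gives the following for every $z'\in F_1$: the part of $\operatorname{supp}\zeta$ in the fiber over $Pz'$ also lies in the fiber over $z'$. This is all that Step 2 requires.

In Step 3, $w$ is monotone along fibers because both $g_i$ are $1$-Lipschitz. Step 4 is unchanged. We reach the same contradiction, which proves (b).

### B.3 Convex Bodies

Assume that both hypersurfaces are convex and that (6) holds at every facing pair. By Section B.2, it suffices to show that a facing pair contained in $F$ has neither $\alpha_1<\alpha_2$ nor $\beta_1<\beta_2$. Exchanging the subscripts and reversing the line interchanges these two cases. So suppose that $\alpha_1<\alpha_2$.

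Orient both normals outward. Outward half-normals are infinite, and a ray from an interior point of a convex body meets the boundary transversally. Lemma 3 therefore gives:

$$\text{an outward half-normal that starts in the interior of the other body is free.} \tag{8}$$

Since $\alpha_2$ is finite, $\mathbf N_2(z_2)$ points in the direction of increasing $t$. Thus $z_1$ is interior to the second body, and its outward half-normal is free. We show that its inward half-normal is free as well, contradicting $z_1\in K$.

If $\mathbf N_1(z_1)=-\mathbf N_2(z_2)$, then $z_2$ is interior to the first body. Its outward half-normal is free by (8). Lemma 4(b), applied at the midpoint of $z_1$ and $z_2$, frees the inward half-normal at $z_1$.

If $\mathbf N_1(z_1)=\mathbf N_2(z_2)$, take a point $x$ with parameter $t\in(\alpha_1,\alpha_2)$, so close to $\alpha_2$ that $g_2(x)<0$. It lies on the inward half-normal at $z_1$ and beyond the end of the fiber over $z_2$. Hence $g_1(x)=t-t_1$ and $g_2(x)>t-t_2$. For any point $y\in\Gamma_2$ nearest to $x$,

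$$g_1(y)\le g_1(x)+\|x-y\|=g_1(x)-g_2(x)<\delta .$$

If $g_1(y)\ge0$, then $d(y)<\delta$ and $y$ is free. If $g_1(y)<0$, the outward half-normal at $y$ is free by (8). In either case the half-normal at $y$ pointing away from $x$ is free. Lemma 4(b) now frees the inward half-normal at $z_1$. This proves (c). ■
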